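# ENTAILMENT IN THE LOGIC OF INFORMATION SYSTEMS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Information systems with two hypotheses form a lattice under dominance, and Dalkey proposed this lattice as the basis of a logic. This paper shows that entailment in that logic is undecidable. There is one finite list of dominance statements, written only with variables, least upper bounds and greatest lower bounds, whose consequences cannot be decided or even enumerated. Hence no effective system of axioms and rules is both sound and complete. Entailment is $\Pi^0_1$-complete for systems with finitely many observations, and $\Pi^0_2$-complete when infinitely many are allowed. It is decidable if there are no premises, or if only one of the two operations is used. With more than two hypotheses the undecidability persists, provided the language has a name for one particular deterministic system.

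## Information Systems

An information system (IS), or experiment, describes how evidence bears on a question. The systems treated here are specified by:

a. Two hypotheses $e$ and $\bar e$, with fixed positive prior probabilities.

b. A finite set of observations $i$.

c. The likelihoods $P(i\mid e)$ and $P(i\mid\bar e)$.

If the observations may range over an arbitrary measurable space, the system will be called a *general* IS. Systems with more hypotheses are taken up in the last section.

A proper score gives each IS a value $H(P)$, the expected score of its posteriors. $P$ *dominates* $Q$, written $P\ge Q$, if $H(P)\ge H(Q)$ for every proper score. Systems that dominate each other are identified.

Dalkey showed that any two IS have a least upper bound $P+Q$, their minimal composition [Dalkey, 2013]. They also have a greatest lower bound $P\cdot Q$, their common part. He proposed these operations as a counterpart of Boolean logic, and listed a number of laws for them. He called the logic complete because its operations apply to every pair of systems.

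That leaves open the question of completeness in the logician's sense. Can the list of laws be extended so that it yields every valid inference? The main result below is that it cannot.

## Dominance

The canonical representation $C(P)$ is a convex set in the triangle with vertices $(0,0),(0,1),(1,1)$. It is bounded below by the diagonal and above by the operating characteristic of the best tests based on $P$. The map $(u,v)\mapsto(u+v-1,\,v-u)$ turns the upper boundary into the graph of a concave function, also denoted by $P$, with

$$0\le P(x)\le 1-|x|,\qquad -1\le x\le 1.$$

The following facts are classical [Blackwell, 1953; Torgersen, 1991; Bertschinger and Rauh, 2014].

a. $P\ge Q$ if and only if $P(x)\ge Q(x)$ for all $x$.

b. Every concave function within these bounds represents a general IS. The piecewise linear ones represent the IS with finitely many observations, one for each piece.

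c. $P\cdot Q$ is the pointwise minimum, and $P+Q$ is the least concave majorant of the pointwise maximum.

The null system $P^0$ is the function $0$, and perfect information $P^*$ is $1-|x|$.

Passing to distributions of posteriors identifies this order with the order of mean-preserving spreads [Kertz and Rösler, 1992]. Its least upper bound determines the value of combining sources whose correlation is unknown [de Oliveira, Ishii and Lin, 2021].

## Logic

A *term* is built from variables by $+$ and $\cdot$. A *statement* has the form $s\le t$, where $s$ and $t$ are terms. An equation counts as two statements. The language has no numbers, negations or quantifiers.

Let $\Gamma$ be a finite set of statements, the premises, and let $c$ be a statement. A *counterexample* is an assignment of systems to the variables that makes $\Gamma$ true and $c$ false. Write $\Gamma\models c$ if there is no counterexample among IS, and $\Gamma\models_\infty c$ if there is none among general IS.

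Entailment is decidable for Boolean algebras, and also for the class of all lattices [McKinsey, 1943]. IS logic lies strictly between the two. It obeys laws that fail in some lattices, such as

$$P\cdot(Q+R+S)=P\cdot(Q+R)+P\cdot(Q+S)+P\cdot(R+S).$$

This holds because each value of a concave majorant is obtained from at most two points. Laws of this kind are studied in [Bergman, 2005]. On the other hand, IS logic is not distributive. The semi-cancellation rule in Dalkey's list also fails, as an example after Lemma 7 shows.

Two parts of the logic are decidable by standard arguments. (All proofs are given in the Appendix.)

**Theorem 1:**
> (a) If $\Gamma$ and $c$ use only $+$, or only $\cdot$, then $\Gamma\models c$ exactly when there is no counterexample with values in $\{P^0,P^*\}$.
> (b) Entailment with no premises is decidable.

## Inference

When premises and both operations are allowed, the logic can describe arbitrary computations. The conclusions needed for this involve six variables. Put $M=U_1\cdot V_1$ and

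$$K_1=U_1\cdot V_2+U_2\cdot V_1,\qquad K_{N+1}=M\cdot(K_N+U_2)+M\cdot(K_N+V_2).$$

Let $c_N$ be the statement

$$K_{N+1}\cdot D'\le K_N+D .$$

**Theorem 2:**
> For every recursively enumerable set $S$ of positive integers there is a finite set of premises $\Gamma$ with the following properties.
> (a) If $N\in S$, then $c_N$ has a counterexample consisting of IS with rational likelihoods.
> (b) If $N\notin S$, then $c_N$ has no counterexample, even among general IS.
>
> In particular, there is a fixed $\Gamma$ for which $\{c:\Gamma\models c\}$ is $\Pi^0_1$-complete.

Thus the consequences of $\Gamma$ are exactly as hard to recognize as the programs that never halt.

**Corollary 1:**
> No effective system of axioms and rules derives exactly the valid inferences, for either $\models$ or $\models_\infty$. There is no computable bound on the number of observations needed in a counterexample.

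Suppose, for example, that a physician has a list of facts of the form "what tests $P$ and $Q$ have in common is contained in the minimal composition of $R$ and $S$." If the likelihoods are known, any further statement of this form is easy to check. If only the list is known, no procedure can always say what follows from it, even though every test concerns a single yes-or-no question.

The closest earlier results I know are the unsolvable word problems for modular lattices and lattices of subspaces [Hutchinson, 1973; Lipshitz, 1974], and the undecidability of conditional independence implication [Li, 2023]. The subspace results need unbounded dimension, and the independence result uses arbitrary joint distributions of many variables. Here each variable is one concave curve in the plane. Undecidability for theories of convex sets goes back to [Grzegorczyk, 1951], but it uses the full first-order language.

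The proof runs as follows. A few premises force every gap between two curves to be a triangle. Inside a triangle, lattice statements can express arithmetic, and so one step of a machine. Further premises force a second triangle, slightly displaced, which holds the next state. A concave curve can border many triangles, so finitely many variables can be reused indefinitely. Finally, the failure of $c_N$ supplies the first triangle and the input $N$.

Doing arithmetic by incidences is von Staudt's idea. Reusing finitely many variables in a cycle, so as to force unboundedly many components, is a device from spatial logic [Kontchakov et al., 2013].

## Infinitely Many Observations

Every general IS is a uniform limit of finite ones, and both operations are continuous. One might therefore expect the two logics to agree. In fact they have different degrees of unsolvability. Recall that a $\Pi^0_2$ condition has the form "for every $k$ there is an $l$ such that a decidable relation holds."

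**Theorem 3:**
> The relation $\models_\infty$ is $\Pi^0_2$, and there is a fixed $\Gamma$ for which $\{c:\Gamma\models_\infty c\}$ is $\Pi^0_2$-complete. Consequently some inference is valid for all IS with finitely many observations, but invalid for general IS.

## Non-binary Hypotheses

With hypotheses $e_1,\dots,e_n$, $n\ge3$, the two bounds need not exist [Bertschinger and Rauh, 2014]. Assignments are then restricted to those for which all the terms involved are defined. Let $P^\#$ be the deterministic IS that reports the true hypothesis, except that it does not separate $e_1$ from $e_2$.

**Corollary 2:**
> For each $n\ge3$, entailment among IS with $n$ hypotheses, in the language with a name for $P^\#$, is not recursively enumerable. This holds for a fixed set of premises which guarantees that every term is defined.

So a criterion for the existence of least upper bounds would not be enough to provide a calculus for many hypotheses.

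The premises constructed below are very numerous, and they rely on exact dominance. I do not know how few variables suffice for undecidability. Nor do I know whether the laws that need no premises have a finite basis.

# APPENDIX

*Proof of Theorem 1.* (a) Suppose only $+$ occurs, and take a counterexample to $s\le t$. Send each IS $X$ to $P^0$ if $X\le t$, and to $P^*$ otherwise. This map preserves $+$, so it preserves the premises. It sends $s$ to $P^*$ and $t$ to $P^0$. The argument for $\cdot$ is dual.

(b) Suppose a point $p$ lies in $C(s)$ but not in $C(t)$. Trace $p$ through the term $s$. At a product, pass the point to both factors. At a sum, write it as a convex combination of two points, one from each summand, and pass these down. Each of the $r$ occurrences of variables in $s$ receives one point.

Replace each variable by the convex hull of the diagonal and the points it received. Then $p$ is still in $C(s)$, and $C(t)$ has not grown. So there is a counterexample with at most $r+1$ observations per system.

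For any $\Gamma$ and $c$, the existence of a counterexample with a given number of observations is an elementary statement about real numbers. It is therefore decidable [Tarski, 1951]. ∎

The last observation also shows that $\models$ is $\Pi^0_1$.

### Windows

A *curve* is a continuous concave function on a compact interval. Between curves, $+$ and $\cdot$ always denote the lattice operations. A standard fact is used repeatedly: $X+Y$ is affine on any open interval where it exceeds $\max(X,Y)$.

Let $B\le T$ be curves that agree at the ends of their interval, as the curves of IS always do. A *pocket* is a component $(a,b)$ of the set where $B<T$.

*Lemma 1.* Let $(a,b)$ be a pocket. Suppose $X,Y\le T$, and $\max(X,Y)=T$ at $a$ and $b$. Then $X+Y$ on $[a,b]$ is the sum of the restrictions of $X$ and $Y$ to $[a,b]$.

*Proof:* Let $Z$ be the sum of the restrictions. Then $Z\le X+Y$ on $[a,b]$, with equality at both ends. Replacing $X+Y$ by $Z$ on $[a,b]$ therefore preserves concavity. The result still majorizes $X$ and $Y$, so it equals $X+Y$. ∎

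Call a statement *internal* if all its variables lie between $B$ and $T$. By Lemma 1, an internal statement is true exactly when it is true on each pocket separately.

The variables will be grouped into *blocks*. Each block has variables $B,T,A,A',F,F'$, with the premises

$$T=(B+A)\cdot(B+A'),\qquad A\cdot T\le B,\qquad A'\cdot T\le B,\tag{1}$$

$$B=T\cdot F+T\cdot F',\qquad T\le B+F,\qquad T\le B+F'.\tag{2}$$

A *horizontal variable* $X$ of the block comes with its own auxiliary variable $A_X$, and the premises

$$X=(B+A)\cdot(B+A_X),\qquad X\le T,\qquad A_X\cdot T\le B.\tag{3}$$

A *vertical variable* is defined in the same way, with $A'$ in place of $A$. Both kinds are called *axis variables*.

*Lemma 2.* Under (1) and (2), the region between $B$ and $T$ over each pocket is a triangle. Its floor lies on $B$, and its other sides lie on $B+A$ and $B+A'$. Under (3), $X$ on that pocket is either $B$, or a tent on the same floor whose apex is on the side $B+A$.

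*Proof:* On the pocket, $A\cdot T\le B<T$ gives $A\le B$. Hence $B+A\ge T>\max(B,A)$, so $B+A$ is affine there. The same holds for $B+A'$.

Next subtract an affine function so that $B=T=0$ at $a$ and $b$. Both curves are then nonpositive outside $[a,b]$, and $\max T>\max B\ge0$. Since $T\le B+F$, there is an $x_0$ with $F(x_0)>\max B$.

Since $T\cdot F\le B$, we have $F\le B$ on $[a,b]$. So $x_0$ is outside $[a,b]$, say $x_0<a$. From $F(x_0)>0\ge F(a)$, concavity gives $F\le0$ to the right of $a$. Thus $T\cdot F\le0$ everywhere. Likewise $T\cdot F'\le0$. Hence $B\le0$, so $B=0$ on $[a,b]$. This proves the first assertion.

Finally, $A_X\le B$ on the pocket. The concave function $B+A_X$ is either zero throughout the pocket or positive throughout it. In both cases it is affine there. At the corner where $B+A>0$ we have $X=0$, so $B+A_X$ passes through that corner. ∎

These triangles are the *windows* of the block. A *chart* of a window is a projective map that sends the floor to infinity and the rest of the window onto $[0,\infty)^2$, with the side on $B+A$ going to the horizontal axis. Each coordinate of a chart can be rescaled. For the triangle $\Delta$ with vertices $(-1,0),(1,0),(0,1)$, and with $B+A$ on the right, a chart is

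$$\chi(x,y)=\left(\frac{1+x-y}{50y},\ \frac{1-x-y}{50y}\right).$$

The *image* of a curve is the image under the chart of the part of the window that is above the floor and on or below the curve. It is closed and convex.

Segments running to the two corners of the floor become rays parallel to the axes. Hence the curves between $B$ and $T$ on the pocket correspond to the closed convex subsets of the quadrant that are closed under increasing either coordinate. The operation $\cdot$ becomes intersection, and $+$ becomes closed convex hull. The floor becomes $\emptyset$.

Write

$$[s,t]=\{(u,v):u\ge s,\ v\ge t\},$$

which is empty if $s$ or $t$ is infinite. A horizontal variable has image $[s,0]$ and a vertical variable has image $[0,t]$. Call $s$ or $t$ its *value* in the window. Note that $[s,0]\cdot[0,t]=[s,t]$.

### Arithmetic

Let $X,X'$ be horizontal variables with values $s,\alpha$. Let $Y,Y'$ be vertical variables with values $t,\beta$. Write $\mathrm{Inc}(s,t;\alpha,\beta)$ for the three statements

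$$X\cdot Y\le X'+Y',\qquad (X'+Y')\cdot X\le X\cdot Y+X',\qquad (X'+Y')\cdot Y\le X\cdot Y+Y'.$$

*Lemma 3.* Let the four values be finite, with $\alpha,\beta>0$. If $s/\alpha+t/\beta=1$, then $\mathrm{Inc}(s,t;\alpha,\beta)$ holds in the window. The converse is true provided $s<\alpha$ or $t<\beta$.

*Proof:* The image of $X'+Y'$ is the part of the quadrant where $u/\alpha+v/\beta\ge1$. If $(s,t)$ is on the boundary line, the first statement is clear and the other two hold with equality.

Conversely, the first statement gives $s/\alpha+t/\beta\ge1$. If $s<\alpha$, the point $(s,\beta(1-s/\alpha))$ lies in $(X'+Y')\cdot X$. Every point of $[s,t]+[\alpha,0]$ with first coordinate $s$ has second coordinate at least $t$. So the second statement gives the reverse inequality. The case $t<\beta$ is symmetric. ∎

Give every block horizontal variables $U_1,\dots,U_4$ and vertical variables $V_1,\dots,V_4$. Inside $\mathrm{Inc}$, an integer $k$ stands for $U_k$ or $V_k$, as appropriate. A window is *framed* if it has a chart in which $U_k=[k,0]$ and $V_k=[0,k]$ for all $k$. That chart will always be the one used.

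In a framed window, values can be bounded by statements. For instance, $V_2\le Y\le V_1$ says that the value of $Y$ is between $1$ and $2$. A *number* is a horizontal variable $X$ with the premise $U_1\le X$, so its value is between $0$ and $1$. Numbers will be denoted by their values.

Call a condition on values *expressible* if there are finitely many internal statements, possibly with new axis variables, with the following property. In any framed window, the statements can be satisfied by a choice of the new variables exactly when the condition holds. Moreover, the new values can be chosen rational if the given ones are.

*Lemma 4.* Every finite combination, by "and" and "or", of polynomial equations in numbers with rational coefficients is expressible. For a number $z$, one can also introduce axis variables forced to have the images $[1+z,0]$, $[0,1+z]$ and $[0,z]$.

*Proof:* In each use of $\mathrm{Inc}$ below, the stated bounds ensure the proviso of Lemma 3.

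*Shifts.* Take a vertical $t$ between $1$ and $2$, with $\mathrm{Inc}(z,t;2,2)$. Then $t=2-z$. For a horizontal $s\le4$, the statements $\mathrm{Inc}(s,t;3,3)$ now express $s=1+z$. The statements $\mathrm{Inc}(s,t;4,4)$ express $s=2+z$.

*Averages.* Let $\alpha=2+z$, and take a vertical $\beta$ between $2$ and $4$. Impose $\mathrm{Inc}(z',2;\alpha,\beta)$ and $\mathrm{Inc}(1+z'',1;\alpha,\beta)$. The first gives $\beta=2\alpha/(\alpha-z')$, which is always in range. The second then says $2z''=z+z'$.

*Linear equations.* The constants $0$ and $1$ are supplied by $T$ and $U_1$. Clear denominators, move negative terms across, repeat terms, and pad with zeros until each side is a sum of $2^k$ numbers. Then equate the averages of the two sides.

*Products.* Take a number $s$ and a vertical $t\le1$, with $\mathrm{Inc}(z,t;3,1)$ and $\mathrm{Inc}(s,t;2+z',1)$. These say that $t=1-z/3$ and $3s=z(2+z')$, and both values are in range. The equation $z''=zz'$ is now the linear equation $z''+2z=3s$.

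Monomials in numbers lie between $0$ and $1$, so all polynomial equations are expressible. Sums of squares give "and", and products give "or".

Finally, the first shift applied to $1-z$ gives $[0,1+z]$. A vertical $t\le1$ with $\mathrm{Inc}(1+(1-z),t;2,2)$ has image $[0,z]$. ∎

### Passing from One Window to the Next

A block can examine a variable $X$ that belongs to another block. Given numbers $s,t$, use Lemma 4 to form terms $P,Q,L$ in axis variables, with images

$$P=[s,t],\qquad Q=[s,0]\ \text{ or }\ [0,t],\qquad L=[s+t,0]+[0,s+t].$$

This imposes $s+t\le1$, and leaves the choice of $Q$ free. Consider the statements

$$P\le B+P\cdot X,\tag{4}$$

$$Q\cdot X\le L.\tag{5}$$

Both are automatically true outside the pockets. By Lemma 1, both can be checked one window at a time.

*Lemma 5.* In a framed window, let $s,t>0$ with $s+t\le 1$, and let $p$ be the point with chart coordinates $(s,t)$. Then (4) holds exactly when $p$ is on or below the graph of $X$. Both (4) and (5) hold for some choice of $Q$ exactly when $p$ is on the graph of $X$.

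*Proof:* $P$ is the tent with apex $p$. If $p$ is on or below $X$, then $B+P\cdot X$ reaches all three vertices of the tent, and (4) holds. If $p$ is above $X$, then $P>\max(B,P\cdot X)$ near the apex. Since $P$ is not affine there, it cannot equal $B+P\cdot X$, and (4) fails.

If $p$ is strictly below $X$, the image of $X$ contains a neighborhood of $(s,t)$. For either choice of $Q$, this neighborhood has points in $Q$ but not in $L$. So (5) fails.

If $p$ is on $X$, the image of $X$ lies in a half-plane $a(u-s)+b(v-t)\ge0$ with $(a,b)\ne(0,0)$. The vertical segment from $p$ to the floor becomes a ray in this image, along which both coordinates increase. Hence $\max(a,b)>0$. If $b\ge a$, every point of the image with $u\ge s$ satisfies $u+v\ge s+t$. So (5) holds with $Q=[s,0]$. If $a\ge b$, take $Q=[0,t]$. ∎

Each block has numbers $z_0,\dots,z_d$, its *registers*. It also has numbers $w_0,\dots,w_d$, which are to become the registers of the next block.

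The *standard picture* for $w$ consists of the following curves in $\Delta$. The floor is $B=0$ and the roof is $T=1-|x|$. The variables $U_k$, $V_k$ and $z_i$ are the tents that $\chi$ sends to $[k,0]$, $[0,k]$ and $[w_i,0]$. The tent for $[s,0]$ is

$$\min\left(\frac{1+x}{1+50s},\ 1-x\right),$$

and the tent for $[0,s]$ is its mirror image. The *test points* are:

a. For each of these curves, its points at $x=-\frac12,-\frac13,-\frac14$.

b. For $T$, also its points at $x=\frac12,\frac23,\frac34$.

c. For $B$, also the point $(-\frac12,-\frac1{20})$, which lies below it.

The next window will be a displaced copy of $\Delta$. For a rational $\mu<1$, put

$$h=\frac{100(1+\mu^{2000})}{1+\mu+\dots+\mu^{1999}},\qquad g(x,y)=\bigl(\mu x+h,\ \mu^2y-2\mu hx-h^2+9000(1-\mu^2)\bigr).$$

As $\mu\to1$, the affine map $g$ tends to $(x+\frac1{10},\ y-\frac x5-\frac1{100})$. Direct substitution shows that this limit sends every test point, for every $w$, into the interior of $\Delta$ at height at least $\frac1{25}$. At such points the coordinates of $\chi$ are positive, and their sum is at most $\frac{24}{25}$.

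The test points form a compact set. We can therefore fix $\mu$ so close to $1$ that, for every test point $p$, the point $g(p)$ is interior to $\Delta$ and the coordinates of $\chi(g(p))$ have sum less than $1$.

Mark the variables of the next block with a bar. For each test point $p$ of each curve $X$, take new numbers $s,t$ and add these *link premises*:

- The condition "$z_0=0$ or $(s,t)=\chi(g(p))$".
- Statements (4) and (5) for $\bar X$. For the point in (c), only (4) is imposed.

The first condition is expressible, because $\chi(g(p))$ is a rational function of $w$ with rational coefficients and nonvanishing denominators.

*Lemma 6.* Suppose the premises of the two blocks and the link premises hold. Let $W$ be a framed window of the first block in which $z_0\ne0$. Then the next block has a framed window whose registers have the values that $w_0,\dots,w_d$ have in $W$.

*Proof:* Let $\pi$ be $\chi$ followed by the inverse of the chart of $W$. It is a projective map of $\Delta$ onto $W$, so it preserves segments in $\Delta$. Put $\rho=\pi\circ g$. By Lemma 5, $\bar X$ passes through $\rho(p)$ for each test point $p$ of $X$ in (a) and (b). The image of the point in (c) is on or below $\bar B$.

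Let $\ell_0,\ell_1,\ell_2$ be the images under $\rho$ of the lines of the floor and the two other sides of $\Delta$. A concave function that passes through three points of a line agrees with the line between them, and never rises above it. This applies to $\bar B$ with $\ell_0$, and to $\bar T$ with each of $\ell_1$ and $\ell_2$.

The image of the point in (c) is not on $\ell_0$, so it is strictly below $\ell_0$. The images of the six test points of $T$ are on the opposite side, so they are strictly above $\ell_0$.

Let $J$ be the interval spanned by the abscissas of these six points and the three points on $\bar B$. The concave function $\bar T-\ell_0$ is nonnegative at all nine abscissas and positive at six of them. Hence $\bar T>\ell_0\ge\bar B$ on the interior of $J$. This interior therefore lies in one pocket, with a window $\bar W$.

The middle point of each of the three triples lies over the interior of $J$. By Lemma 2, the floor of $\bar W$ lies on $\ell_0$ and its other sides lie on $\ell_1$ and $\ell_2$. Each middle point is interior to the corresponding side.

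Three such lines divide the projective plane into four triangles, any two of which share just one side. Both $\bar W$ and $\rho(\Delta)$ are among these triangles, and both contain the three middle points. So $\bar W=\rho(\Delta)$. Thus $\chi\circ\rho^{-1}$ is a chart of $\bar W$, possibly with the axes exchanged.

In these coordinates $\bar U_k$ has the form $[s,0]$ or $[0,t]$. Its boundary contains three points with first coordinate $k$ and distinct positive second coordinates. This forces $\bar U_k=[k,0]$, so the axes are not exchanged. In the same way $\bar V_k=[0,k]$, and $\bar W$ is framed.

Finally, the boundary of the horizontal variable $\bar z_i$ contains a point $(w_i,t)$ with $t>0$. Its value is therefore $w_i$. ∎

### The First Window

One block, numbered $0$, contains the variables $U_1,U_2,V_1,V_2$ that occur in $c_N$. Give it the additional premises $U_4\le U_3\le U_2\le U_1$ and $V_4\le V_3\le V_2\le V_1$, together with

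$$\begin{gathered}\mathrm{Inc}(1,1;2,2),\quad \mathrm{Inc}(2,1;4,2),\quad \mathrm{Inc}(1,2;2,4),\\ \mathrm{Inc}(3,1;4,4),\quad \mathrm{Inc}(1,3;4,4),\quad \mathrm{Inc}(1,2;3,3).\end{gathered}\tag{6}$$

All of these hold in a framed window. For $0\le\theta\le1$, put

$$D(\theta)=[1,1+\theta]+[1+\theta,1]=\{(u,v):u,v\ge1,\ u+v\ge2+\theta\}.$$

*Lemma 7.* A window in which these premises hold and $K_2\ne K_1$ is framed. In a framed window, $K_N=D(1/N)$.

*Proof:* Take any chart, and let $u_k,v_k$ be the values of $U_k,V_k$. They are nondecreasing in $k$, and may be infinite. Note that $K_1\le K_2\le M$.

If $u_1=u_2$, then $K_1=M=K_2$. If $u_2=\infty$, then $K_1=U_1\cdot V_2$ and $K_2=K_1+M\cdot V_2=K_1$. Both cases are excluded. So $u_1<u_2<\infty$, and likewise $v_1<v_2<\infty$.

Put $\sigma=u_1/u_2$ and $\tau=v_1/v_2$. The first incidence in (6) gives $\sigma+\tau=1$, so $0<\sigma,\tau<1$.

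The second incidence includes $U_2\cdot V_1\le U_4+V_2$. Since $v_1<v_2$, this forces $u_4<\infty$. Likewise the third forces $v_4<\infty$. Lemma 3 now applies to all of (6). The second through fifth incidences give

$$u_2/u_4=\sigma,\qquad v_2/v_4=\tau,\qquad u_3/u_4=1-\tau^2,\qquad v_3/v_4=1-\sigma^2.$$

The sixth becomes

$$1=\frac{\sigma^2}{1-\tau^2}+\frac{\tau}{1-\sigma^2}=\frac{\sigma}{2-\sigma}+\frac1{1+\sigma},$$

so $\sigma=\frac12$. Both sequences of values are thus proportional to $1,2,3,4$. Rescaling the chart shows that the window is framed.

In a framed window $K_1=D(1)$. The segment from $(1,1+\theta)$ to $(2,0)$ crosses $v=1$ at $u=1+\theta/(1+\theta)$. Hence

$$M\cdot(D(\theta)+U_2)=[1,1+\theta]+\left[1+\tfrac{\theta}{1+\theta},\,1\right].$$

Adding the mirror image gives $D(\theta/(1+\theta))$, and the formula follows by induction. ∎

Since $\Delta$ is also the triangle of the canonical curves, these sets represent IS. The systems $P=[2,0]$, $Q=D(1)$ and $R=[1,2]+[\frac32,1]$ satisfy $P+Q=P+R$ and $P\cdot Q=P\cdot R$, although $Q\ne R$. This is the counterexample to semi-cancellation.

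### Machines

A counter machine has finitely many states, and counters $a_1,\dots,a_d$ that hold positive integers. In each state it does one of the following.

- It adds one to a counter and changes state.
- It tests a counter. If the counter is $1$ it goes to one state. Otherwise it subtracts one and goes to another.
- It accepts or rejects.

With enough counters, such machines compute all partial recursive functions [Minsky, 1967]. On input $(N,k)$, our machines start with counters $(N,k,N,k,1,\dots,1)$. They first count $a_3$ and $a_4$ down to $1$.

Store the counters as $z_i=1/a_i$. Store the state in $z_0$, using distinct rationals between $0$ and $1$, with $0$ for the accepting state. Adding one is the equation $w_i(1+z_i)=z_i$. Subtracting one is $w_i(1-z_i)=z_i$. The test is $z_i=1$. By Lemma 4, the following is expressible:

$$\text{“}z_0=0,\ \text{ or }\ w\text{ results from }z\text{ by one step of the machine.”}\tag{7}$$

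This has no solution in the rejecting state. It also has none if the counter being tested has a real value strictly between $1$ and $2$.

Let $\Gamma$ consist of blocks $0,1,\dots,2000$, each with (7) and the premises described for every block. Block $i$ is linked to block $i+1$, except that block $2000$ is linked to block $1$. Block $0$ has the premises of Lemma 7, a further number $\theta$, and premises expressing that:

- $z_0$ is the initial state, $z_3=z_1$, $z_4=z_2$, and $z_i=1$ for $i>4$.
- $\theta=z_1-\frac12z_2z_1^2$.
- The variables $D$ and $D'$ equal the terms for $D(z_1)$ and $D(\theta)$ supplied by Lemma 4.

The set $\Gamma$ depends on the machine, but not on $N$.

*Lemma 8.* If the machine rejects $(N,k)$ for every $k$, then $\Gamma\models_\infty c_N$.

*Proof:* Suppose $\Gamma$ holds and $c_N$ fails. The statement $c_N$ is internal to block $0$, so it fails in some window of that block. There $K_{N+1}\ne K_N$, and hence $K_2\ne K_1$. By Lemma 7 the window is framed, and the failure of $c_N$ means

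$$\max\left(\tfrac1{N+1},\ \theta\right)<\min\left(\tfrac1N,\ z_1\right).\tag{8}$$

In particular $\theta<z_1$, so $z_1,z_2>0$. The window thus holds an initial configuration with finite real inputs $a_1,a_2\ge1$.

Repeated use of Lemma 6 gives framed windows that follow the run of the machine, either forever or until it accepts. Each window satisfies (7). So the two initial countdowns succeed, which makes $a_1$ and $a_2$ integers. For the same reason the machine does not reject $(a_1,a_2)$.

Finally, $\theta\ge\frac1{a_1}-\frac1{2a_1^2}\ge\frac1{a_1+1}$. By (8), the open intervals $(\frac1{N+1},\frac1N)$ and $(\frac1{a_1+1},\frac1{a_1})$ meet. So $a_1=N$, a contradiction. ∎

*Lemma 9.* If the machine accepts $(N,k)$ for some $k$, then $c_N$ has a counterexample consisting of IS with rational likelihoods. If it runs forever on some $(N,k)$, then $c_N$ has a counterexample among general IS.

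*Proof:* We build one copy of a block for each step of the run, and then join the copies.

*One copy.* Take the standard picture in $\Delta$ whose registers hold the configuration at that step. Let $w$ be the next configuration, and let the pairs $(s,t)$ in the link premises be $\chi(g(p))$. At an accepting step, take instead $w=z$, and let every pair be $\chi(g(-\frac12,0))$. Lemma 4 supplies rational values for the remaining axis variables. The choices of $Q$ are made below.

Let $\Omega$ be the triangle with vertices $(\pm100,-1000)$ and $(0,1000)$. Extend $B$, $T$ and the axis variables to $[-100,100]$ by segments to the two lower corners of $\Omega$. For $p\in\Omega$, let $\langle p\rangle$ be the tent on the base of $\Omega$ with apex $p$.

Consider a line through $(-1,0)$ with slope $\sigma$, where $0\le\sigma\le1$. The curve $Z=\langle(2,3\sigma)\rangle$ rises with slope greater than $9$, so it is negative on $[-1,1]$. Hence $Z\cdot T\le B$. Also, $B+Z$ equals $B$ for $x\le-1$ and equals the given line on $[-1,1]$. Mirror images handle lines through $(1,0)$. These curves serve as $A$, $A'$ and the $A_X$, and they satisfy (1) and (3).

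For (2), take $F=\langle(-2,\frac{1000}{101})\rangle$, and let $F'$ be its mirror image. The right edge of $F$ passes through $(-1,0)$. So $T\cdot F=\langle(-1,0)\rangle$ and $T\cdot F'=\langle(1,0)\rangle$, and their sum is $B$. Moreover $(B+F)(0)\ge\frac{1000}{303}>1$, so $T\le B+F$. The same holds for $F'$.

If the run accepts at step $m$, add a *blank* copy for step $m+1$. In it, every variable equals the extended curve $B$. It has no window, and (1)–(3) hold trivially.

*Joining the copies.* Move the copy for step $j$ by $g^j$. This preserves the lattice operations, since $g$ is affine and preserves the upward direction. Assign copy $0$ to block $0$. Assign copy $j\ge1$ to the block among $1,\dots,2000$ that is congruent to $j$ modulo $2000$.

The map $g$ multiplies $y+x^2-9000$ by $\mu^2$, so it preserves the parabola through the lower corners of $\Omega$. By the choice of $h$, the map $g^{2000}$ sends the left lower corner to the right one. Consecutive copies in one block therefore meet end to end.

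Curves between the base and the roof of $\Omega$ have slopes between $-20$ and $20$. The map $g^{2000}$ changes a slope $\sigma$ to $\mu^{2000}\sigma-200(1+\mu^{2000})$, which is less than $-20$. So any such curves in consecutive copies join to form a concave curve. It follows that the lattice operations within a block can be computed one copy at a time.

All copies lie over $[-100,x_\infty]$, where $x_\infty=h/(1-\mu)$. Their slopes are uniformly bounded, because $g$ acts on slopes by the contraction $\sigma\mapsto\mu\sigma-2h$.

Before the first copy of a block, and after its last copy if it has one, continue all its variables along a common line with rational slope, steep enough to preserve concavity. For an infinite run, extend to $x_\infty$ by continuity. If a block has no copies, set all its variables to zero. Define $D$ and $D'$ by their premises.

*The premises.* Premises (1)–(3) hold copy by copy. The windows are exactly the triangles $g^j(\Delta)$ of the copies that are not blank. All are framed, and the internal premises hold in each.

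Seen from window $j$, the curves of the next block are those of copy $j+1$, displaced by $g$. They pass through the required points, or above the point in (c). This is also true when the next copy is blank. By Lemma 5, the $Q$'s can be chosen so that the link premises hold.

In window $0$ we have $\theta<z_1=1/N$. So (8) holds, and $c_N$ fails.

*Conversion to IS.* Let $\Lambda$ be an integer bounding the absolute values and slopes of all the curves. The curves with these bounds form a sublattice. Extend each by a segment of width $1$ at both ends, down to height $-2\Lambda$. The extensions are concave, and extension commutes with $+$ and $\cdot$.

Rational affine changes of the two coordinates now give curves on $[-1,1]$ between $0$ and $1-|x|$. These represent general IS. If the run accepts, they are piecewise linear with rational vertices, so they represent IS with rational likelihoods. ∎

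### The Main Results

*Proof of Theorem 2.* Take a machine that accepts $(N,k)$ if $N$ appears within $k$ steps of an enumeration of $S$, and rejects otherwise. Lemma 9 gives (a), and Lemma 8 gives (b). For the last assertion, let $S$ be the halting set, and recall that $\models$ is $\Pi^0_1$. ∎

*Proof of Corollary 1.* Let $S$ be the halting set. A sound and complete effective calculus, for either relation, would enumerate the complement of $S$. A computable bound on the number of observations would decide $S$, by Tarski's procedure. ∎

*Proof of Theorem 3.* Let $\{N:\forall k\,\exists l\ R(N,k,l)\}$ be $\Pi^0_2$-complete, with $R$ decidable. Take a machine that searches for $l$ on input $(N,k)$, and rejects when it finds one. By Lemmas 8 and 9, $\Gamma\models_\infty c_N$ exactly when $N$ is in this set.

For the upper bound, note that the general IS form a compact set in the uniform norm. A finite $\eta$-net of rational IS can be computed for each rational $\eta>0$. Changing every variable by at most $\eta$ changes every term by at most $\eta$.

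It follows that $\Gamma\models_\infty c$ is equivalent to the following $\Pi^0_2$ condition. For every rational $\delta>0$ there is a rational $\eta$, with $0<\eta<\delta$, such that no assignment from the $\eta$-net violates each premise by at most $2\eta$ while violating $c$ by at least $\delta$. Indeed, a counterexample that violates $c$ by at least $3\delta$ yields such an assignment for every $\eta<\delta$. Conversely, such assignments for all $\eta<\delta$ have a limit point that is a counterexample.

Since $\models_\infty$ is contained in $\models$, and only the latter is $\Pi^0_1$, the containment is strict. ∎

*Proof of Corollary 2.* By [Blackwell, 1953], $P\ge Q$ exactly when $Q$ can be produced from the observation of $P$ by a randomization that does not depend on the hypothesis. So $P\ge P^\#$ exactly when the observation of $P$ determines the report of $P^\#$. Such systems are ordered in the same way as their restrictions to $e_1,e_2$, and thus form a copy of the binary lattice.

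Let $P$ and $Q$ belong to this copy. Every upper bound of them also belongs to it, so their binary sum is their least upper bound among all IS.

If $R\le P$ and $R\le Q$, adjoin the report of $P^\#$ to the observation of $R$. The resulting system dominates $R$, belongs to the copy, and can still be produced from either $P$ or $Q$. So the binary product is their greatest lower bound among all IS.

Now add the premise $P^\#\le X$ for every variable $X$, and apply Theorem 2. ∎
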